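# A Growth Threshold for Faithfulness in Layered Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based methods for learning directed acyclic graphs (DAGs) assume that adjacent variables remain dependent under every conditioning set. On a finite graph, this fails only for a null set of parameters. In this paper, we ask whether the same is true of large sparse graphs, for edges between two layers of a known partial ordering. We show that the answer depends on the growth of the graph. In linear Gaussian models with weak random weights, linear growth preserves faithfulness. On a two-dimensional lattice, an edge can be cancelled exactly with positive probability, however weak the weights are. We locate the threshold up to a constant factor for graded ancestries, and show that in finite graphs conditioning sets of size $O(\log\log(1/\lambda))$ can already cancel an edge to within $\lambda$.

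## 1 Introduction

Constraint-based algorithms learn a DAG by deleting an edge whenever its endpoints are found to be conditionally independent. They therefore need *adjacency faithfulness*: no conditioning set may make the endpoints of a true edge independent (Ramsey et al., 2006). The standard justification is that violations have measure zero (Spirtes et al., 2000; Meek, 1995; Boeken et al., 2024). Guarantees in high dimensions also require a margin between the relevant partial correlations and zero (Kalisch and Bühlmann, 2007).

Shojaie and Chen (2024) study the setting where exposures $\mathcal X$ are known to precede outcomes $\mathcal Y$, and the goal is to learn the edges between the two layers. Their *layering-adjacency-faithfulness* requires each such edge to survive conditioning on the other exposures and any subset of the other outcomes. Their consistency theorem assumes a margin that is polynomial in the sample size, and they examine margins numerically on random graphs with 20 nodes.

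It is not obvious how this condition behaves when the number $q$ of outcomes is large. Each edge must pass $2^{q-1}$ tests, a count also noted by Li et al. (2023). On the other hand, in a sparse graph with weak weights, distant outcomes have exponentially little influence, so most of these tests are nearly identical.

The closest existing results do not decide between these two effects. Uhler et al. (2013) bound the volume of nearly unfaithful parameters. Their upper bound involves unspecified graph-dependent constants, and their lower bounds concern trees, cycles and a bipartite family of unbounded degree. Lin et al. (2014) obtain the asymptotics of this volume on a fixed graph as the margin tends to zero. Neither work asks whether the volume for a single edge tends to zero uniformly over graphs of bounded degree.

In this paper, we show that it does not. For random within-layer weights of size at most $\theta$, our findings are as follows.

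- If the number of outcomes within distance $r$ of an edge grows linearly in $r$ and $\theta$ is small, the margin obeys a polynomial bound that is free of $q$.
- For an edge on a loop whose head has a graded ancestry, the transition to exact cancellation occurs at order $\log(1/\theta)$ ancestors per generation. Under superlinear growth, faithfulness fails with positive probability however small $\theta$ is.
- On finite square grids, the smallest margin of a true edge can be $2^{-\Theta(q)}$ with probability tending to one.
- On binary trees, conditioning sets of size of order $\log\log(1/\lambda)$ are necessary and sufficient to cancel such an edge to within $\lambda$ with constant probability.

The proofs adapt the second-moment method for Bernoulli convolutions (Solomyak, 1995; Peres and Solomyak, 1996) to conditional variances, which are not additive in the conditioning set. The main technical step bounds the influence of a distant outcome from *below*, whatever other paths are present. It uses fractional moments, an idea of Aizenman and Molchanov (1993), who used them for upper bounds.

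We formulate the problem in Section 2 and give conditions that preserve faithfulness in Section 3. Section 4 establishes cancellation and the growth threshold. Section 5 treats lattices, small conditioning sets and restricted searches. Proofs are in Appendix A.

## 2 Faithfulness under Partial Orderings

### 2.1 Problem Formulation

Let the outcomes be indexed by a finite or countable set $V$, with $q=|V|$, and consider the linear structural equation model
$$
Y_v=\sum_{a\in V}C_{va}Y_a+\sum_k B_{vk}X_k+\sigma_v\varepsilon_v ,\qquad v\in V. \tag{1}
$$
The $X_k$ and $\varepsilon_v$ are independent standard normal variables. The support of $C$ is a DAG on $V$, and the support of $B$ is the bipartite graph $H$ of interest. Parents and ancestors of an outcome always refer to the outcome layer.

**Assumption 2.1 (Sparse graph, weak random weights).** Let $\Delta\ge2$ and $0<\theta\le1/(8\Delta)$. Each outcome has at most $\Delta$ parents and at most $\Delta$ children, and $H$ has maximum degree at most $\Delta$. The parameters are independent, and:

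- $B_{vk}$ is uniform on $[-1,1]$ for each edge of $H$;
- $C_{va}/\theta$ has a density on $[-1,1]$ bounded by $M$ for each edge $a\to v$;
- $\sigma_v$ has a density on $[1,2]$ bounded by $M$.

We impose this assumption from Section 3 onward. It gives $\|C\|\le1/8$, so (1) also defines a Gaussian model when $q=\infty$. Probabilities refer to the draw of the parameters. We write $K$ for constants that depend only on $(\Delta,M)$ and may change between occurrences.

For an edge $k\to j$ of $H$ and $T\subseteq V\setminus\{j\}$, let
$$
\rho_T=\rho(X_k,Y_j\mid \mathcal X_{-k},\mathcal Y_T),\qquad
\mu_{kj}=\inf_T|\rho_T|,\qquad \mu^{(m)}_{kj}=\inf_{|T|\le m}|\rho_T| .
$$
We call $\mu_{kj}$ the *margin* of the edge. The two screening regressions of Shojaie and Chen (2024) correspond to $T=\varnothing$ and $T=V\setminus\{j\}$. Their Definition 3.4 requires $\rho_T\neq0$ for every edge of $H$ and every $T$.

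### 2.2 Failure of the Measure-Zero Argument

A simple example shows the mechanism. An exposure $X$ affects $Y_0$ and $Y_u$ with weights $B_0$ and $B_u$, and $Y_0\to Y_u$. Above $Y_0$ is a chain $\cdots\to Y_2\to Y_1\to Y_0$, and each $Y_t$ in the chain has one further parent $Y'_t$, which is a source. All within-layer weights equal $\theta\in(0,1)$, and all noise variances equal one.

Condition on $Y_u$ and on the $Y'_t$ with $t\notin J$. The calculation in Lemma 4.2 below shows that $X$ and $Y_0$ become independent exactly when
$$
B_0=\theta B_u\Big(\frac1{1-\theta^2}+\sum_{t\in J}\theta^{2t+2}\Big).
$$
Each $J$ rules out only a line of values $(B_0,B_u)$. If $\theta^2<1/2$, the subsums form a Cantor set of measure zero. If $\theta^2\ge1/2$, they fill an interval (Kakeya, 1914), and the lines fill a cone with nonempty interior. Fractal sets of conditional variances also arise in Kalman filtering with missing observations (Censi, 2009).

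This example needs strong weights, because it offers only one binary choice at each distance. We will see that faster growth removes this need.

## 3 Conditions That Preserve Faithfulness

Two outcomes are neighbors in the *moral graph* if they are adjacent or share a child. Let $\mathcal N_r$ be the set of outcomes other than $j$ within distance $r$ of $j$ in this graph, and put $\eta=5\Delta\theta\le5/8$. Part (iii) of the next lemma is a version of the familiar decay of inverses of sparse matrices (Demko et al., 1984).

**Lemma 3.1.** *For each edge $k\to j$ there are random variables $\gamma_T$ such that:*

*(i) $|\gamma_T|/K\le|\rho_T|\le K|\gamma_T|$;*

*(ii) $\gamma_T$ is linear in $B_{\cdot k}$, and the coefficient of $B_{jk}$ is at least $1/4$, so that $\mathbb P\{|\gamma_T|\le t\}\le4t$;*

*(iii) $|\gamma_T-\gamma_{T'}|\le K\eta^r$ whenever $T\cap\mathcal N_r=T'\cap\mathcal N_r$.*

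By (iii), $\gamma_T$ is continuous on the compact space of all conditioning sets. Hence $\mu_{kj}=0$ if and only if some $\rho_T$ is exactly zero, that is, if and only if layering-adjacency-faithfulness fails at this edge. By (ii), such a set $T$ is almost surely infinite, although its finite truncations give arbitrarily small partial correlations.

**Theorem 3.2.** *Let $0<\lambda<1$.*

*(i) $\mathbb P\{\mu_{kj}\le\lambda\}\le K2^q\lambda$, and for every $r$,*
$$
\mathbb P\{\mu_{kj}\le\lambda\}\le K\,2^{|\mathcal N_r|}(\lambda+\eta^r).
$$
*In particular, if $|\mathcal N_r|\le wr$ for all $r$ and $w<\log_2(1/\eta)$, this probability is at most $K2^w\lambda^{1-w/\log_2(1/\eta)}$.*

*(ii) There is an integer $K_0=K_0(\Delta)\ge2$ such that, for every $m$,*
$$
\mathbb P\{\mu^{(m)}_{kj}\le\lambda\}\le K\lambda^{1/(2K_0^m)} .
$$

Thus either linear growth or tests of bounded order give bounds that are free of $q$. We next show that the number of conditioning sets cannot in general be removed from these bounds.

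## 4 Cancellation of Edges in Large Layers

### 4.1 Reduction to Conditional Variances

Cancellation requires a second route between the exposure and the outcome. The following configuration generalizes the triangle of Section 2.2.

**Definition 4.1 (Junction).** Suppose that the edge $k\to j$ is the only directed path from $X_k$ to $Y_j$. A descendant $u\ne j$ of $j$ is a *junction* for this edge if $X_k$ also reaches $Y_u$ by a directed path avoiding $j$, and the set $Z$ of outcomes on directed paths from $X_k$ to $Y_u$ is finite. The *border* $\partial$ is the set of outcomes outside $Z$ that are parents of a node of $Z\setminus\{j\}$.

Let $\mathrm{nd}_k$ be the set of outcomes that are not descendants of $X_k$. It contains $\partial$ and all proper ancestors of $j$. For $T\subseteq\mathrm{nd}_k$, put
$$
s_T=\operatorname{Var}(Y_j\mid\mathcal X,\mathcal Y_T).
$$

**Lemma 4.2.** *Let $u$ be a junction with $|Z|\le\ell$. There is a random variable $\tau$, which does not depend on $B_{jk}$ or $T$, such that for all $\partial\subseteq T\subseteq\mathrm{nd}_k$,*
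$$
|\rho_{T\cup\{u\}}|\le|B_{jk}-\tau s_T|,\qquad 1\le s_T\le(16/7)^2,\qquad|\tau|\le8/49 .
$$
*For each $\delta>0$ there is $\kappa=\kappa(\Delta,M,\theta,\ell,\delta)>0$ with $\mathbb P\{|\tau|\ge\kappa\}\ge1-\delta$.*

It therefore suffices to show that the conditional variances $s_T$ spread over a set of positive length.

### 4.2 A General Bound

An *ancestral tree* is a subgraph of the outcome layer in which every node other than $j$ has exactly one child and a directed path to $j$. The length of this path is the node's *depth*. A *leaf* is a node other than $j$ with no parent in the tree. The tree need not be induced, and the rest of the layer is arbitrary.

**Theorem 4.3.** *There is a constant $\Lambda=K\theta^{-2}\ge2$ with the following property. Let $k\to j$ have a junction with $|Z|\le\ell$, and fix an ancestral tree disjoint from its border. Let $S_1,\dots,S_m$ be disjoint, finite, nonempty sets of leaves, where the leaves in $S_g$ have depth at most $r_g$. Define*
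$$
N_0=1,\qquad N_g=\prod_{h\le g}(|S_h|+1),\qquad \mathcal E=\sum_{g=1}^m\frac{\Lambda^{r_g}}{N_{g-1}} .
$$
*For each $\delta\in(0,1)$ there is $\kappa=\kappa(\Delta,M,\theta,\ell,\delta)>0$ such that, with probability at least $1-\delta$,*
$$
\mathbb P\{\mu_{kj}\le1/N_m\mid\text{all parameters except }B_{jk}\}\ge\kappa/\mathcal E. \tag{2}
$$
*If $q<\infty$, the same holds with $\mu_{kj}^{(m+|\partial|+1)}$ in place of $\mu_{kj}$.*

The proof considers the $N_m$ ways of conditioning on at most one leaf from each $S_g$. By Lemma 3.1, no fixed family of $N_m$ sets reaches precision $o(1/N_m)$ with constant probability. When $\mathcal E$ is bounded, this family therefore attains the best possible order, as random subset sums do (Lueker, 1998).

**Corollary 4.4.** *Suppose that the tree in Theorem 4.3 has infinitely many leaves, of depths $r_1\le r_2\le\cdots$, and that $\mathcal E=\sum_i\Lambda^{r_i}2^{1-i}<\infty$. Then (2) holds for the event $\{\mu_{kj}=0\}$.*

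### 4.3 The Growth Threshold

For a natural class of graphs, the condition on leaves follows from a count of nodes. We call the ancestry of $j$ *graded* if $j$ and its ancestors can be partitioned into generations $W_0=\{j\},W_1,W_2,\dots$ such that every node of $W_t$ has at least two parents, all in $W_{t+1}$. Examples include directed lattices, regular trees directed toward the root, and unrolled lag-one time series with at least two parents per node. Write
$$
\operatorname{vol}(r)=|W_0|+\dots+|W_r|,\qquad w_*=\liminf_{r\to\infty}\operatorname{vol}(r)/r .
$$

**Lemma 4.5.** *Suppose that the ancestry of $j$ is graded and that $\operatorname{vol}(r)\ge wr$ for all large $r$, where $w$ is a positive integer. Then some ancestral tree has at least $wr/(20\Delta^3)$ leaves of depth at most $r$, for all large $r$.*

The lemma needs no regularity in the sizes of the generations. It leads to our main result.

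**Theorem 4.6.** *Suppose that the ancestry of $j$ is graded, and that $k\to j$ has a junction whose border contains no ancestor of $j$.*

*(i) If $w_*>K\log(1/\theta)$, then layering-adjacency-faithfulness fails at $k\to j$ with positive probability.*

*(ii) If $w_*<\log_2\{1/(5\Delta\theta)\}$ and all but finitely many outcomes are ancestors of $j$, then it holds at $k\to j$ almost surely.*

*Consequently, when all but finitely many outcomes are ancestors of $j$, the edge is almost surely faithful for all sufficiently small $\theta$ if and only if $w_*<\infty$.*

Ordinary faithfulness implies layering-adjacency-faithfulness. Part (i) thus also shows that the classical measure-zero theorem is false for infinite DAGs of bounded degree, when arbitrary conditioning sets are allowed.

## 5 Extensions and Other Considerations

### 5.1 Lattices and Finite Layers

Give $\mathbb Z^d$ the edges $v+e_i\to v$, $i=1,\dots,d$. Call an exposure *local* if it has at least two children and all its children lie in a box of a fixed side length.

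**Corollary 5.1.** *Let $d\ge2$.*

*(i) Let the outcome layer be $\mathbb Z^d$. An exposure has an edge of margin zero with positive probability if and only if it has at least two children.*

*(ii) If infinitely many exposures of this model are local, then layering-adjacency-faithfulness fails almost surely.*

*(iii) Let the outcome layer be $\{1,\dots,R\}^2$, so that $q=R^2$. Suppose that the number of local exposures with all children in $[1,R/2]^2$ tends to infinity with $R$. Then, with probability tending to one,*
$$
2^{-2q}\le\min_{k\to j\in H}\mu_{kj}\le2^{-q/9}.
$$

Assumption 4.3 of Shojaie and Chen (2024) asks for a margin polynomial in the sample size $n$. In the setting of (iii), it forces $q=O(\log n)$. It is well known that long paths give small partial correlations between *nonadjacent* nodes. Here the obstruction remains when the assumption is imposed on true edges only.

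### 5.2 Small Conditioning Sets

When the layer branches rapidly, very few conditioning variables are needed.

**Corollary 5.2.** *Let $q<\infty$, and let $k\to j$ have a junction with $|Z|\le\ell$. Suppose that there is a complete binary ancestral tree of depth at least $\log_2(1/\lambda)$ disjoint from the border. There are $\kappa,K_1>0$, depending only on $(\Delta,M,\theta,\ell)$, such that for all sufficiently small $\lambda$,*
$$
\mathbb P\{\mu_{kj}^{(m)}\le\lambda\}\ge\kappa\qquad\text{whenever } m\ge K_1\log\log(1/\lambda).
$$
*Conversely, if $m\le\frac12\log_{K_0}\log(1/\lambda)$, this probability tends to zero as $\lambda\to0$, uniformly over all graphs satisfying Assumption 2.1.*

Taking $\lambda=n^{-1/2}$, conditioning sets of size $O(\log\log n)$ can reduce a true edge to the level of sampling noise. This happens with probability bounded away from zero, for a layer of size $O(\sqrt n)$.

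### 5.3 Restricted Searches

The PODAG algorithm of Shojaie and Chen (2024) searches only over subsets of the conditional Markov blanket of $j$, which is contained in $\mathcal N_1$. The next result quantifies the value of this restriction, for tests that condition on all other exposures.

**Proposition 5.3.** *Let $H$ be finite. With probability at least $1-\delta$, every edge of $H$ satisfies $|\rho_T|\ge\delta/(K|H|)$ for all $T\subseteq\mathcal N_1$ and for $T=V\setminus\{j\}$.*

On the grids of Corollary 5.1, restricting the search thus raises the smallest margin from $2^{-\Theta(q)}$ to at least order $1/q$.

## 6 Discussion

We showed that bounded degree and weak dependence do not make adjacency faithfulness generic in large graphs. The influence of an outcome decays exponentially with its distance, but under superlinear growth the number of conditioning sets can increase faster. These results concern procedures and assumptions that range over many conditioning sets. They are not lower bounds for all estimators, and Proposition 5.3 suggests stating faithfulness assumptions only for the tests that an algorithm performs.

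Several questions remain open. The two bounds in Theorem 4.6 differ by a constant factor as $\theta\to0$. Corollary 4.4 applies to arbitrary layers, but we have reduced it to a count of nodes only for graded ancestries. Our argument also uses ancestors and random noise variances. We do not know whether the same threshold holds for growth among descendants, or for equal variances.

## Appendix A. Proofs

Conditioning on $\mathcal X_{-k}$ only shifts means, so we set these variables to zero. Let $D=\operatorname{diag}(\sigma_v)$. The covariance operator of $(X_k,\mathcal Y)$ is bounded and has a bounded inverse. The usual Schur complement rules therefore hold also when $q=\infty$: conditioning restricts the precision form, and marginalizing minimizes it over the omitted coordinates.

### A.1 Proof of Results in Section 3

**Proof of Lemma 3.1.** Put $\tilde C=D^{-1}CD$, $\tilde L=I-\tilde C$ and $b=D^{-1}B_{\cdot k}$. The row and column sums of $|\tilde C|$ give $\|\tilde C\|\le2\Delta\theta\le1/4$, and $\|b\|^2\le\Delta$. The precision form of $(X_k,D^{-1}\mathcal Y)$ is $x^2+\|\tilde Ly-bx\|^2$.

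Let $\Pi$ project onto the orthogonal complement of the columns of $\tilde L$ indexed by $V\setminus(T\cup\{j\})$. Given $\mathcal Y_T$, the precision form of $(X_k,Y_j/\sigma_j)$ is $x^2+\|\Pi(\tilde Le_jy_j-bx)\|^2$. Hence
$$
\rho_T=\frac{\gamma_T}{\|\Pi\tilde Le_j\|\,(1+\|\Pi b\|^2)^{1/2}},\qquad \gamma_T:=b^\top\Pi\tilde Le_j .
$$
We have $\Pi\tilde Le_j=\tilde Ly$, where $y$ minimizes $\|\tilde Ly\|$ subject to $y_j=1$ and $y_T=0$. Thus $3/4\le\|\tilde Ly\|\le5/4$ and $\|y\|\le5/3$. This proves (i).

The coefficient of $B_{jk}$ in $\gamma_T$ is $(\tilde Ly)_j/\sigma_j\ge(1-5/12)/2>1/4$. Since $B_{jk}$ is uniform on $[-1,1]$, (ii) follows.

For (iii), write $\tilde L^\top\tilde L=I-W$. Then $\|W\|\le\eta$, and the off-diagonal entries of $W$ are supported on the moral graph. With $U=V\setminus T$,
$$
y=\psi/\psi_j,\qquad\psi=\sum_{t\ge0}(W_{UU})^te_j,\qquad\psi_j=\|\tilde Ly\|^{-2}\ge16/25,
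$$
where $\psi$ is extended by zero on $T$. The terms with $t\le r$ depend only on $T\cap\mathcal N_r$. The others have total norm at most $\eta^{r+1}/(1-\eta)$. Replacing $T$ by $T'$ therefore changes $y$, and hence $\gamma_T=b^\top\tilde Ly$, by at most $K\eta^r$. ∎

**Proof of Theorem 3.2.** The first bound in (i) is a union bound. For the second, $\mu_{kj}\le\lambda$ implies $|\gamma_T|\le K(\lambda+\eta^r)$ for some $T\subseteq\mathcal N_r$, and we take a union bound over these sets. The last claim of (i) follows with $r=\lceil\log(1/\lambda)/\log(1/\eta)\rceil$.

For (ii), put $\eta_0=5/8$ and note that $|\mathcal N_r|\le(\Delta+1)^{2r}$. Choose $K_0$ so that $(\Delta+1)^{2/(K_0-1)}\le\eta_0^{-1/2}$. Set
$$
r_1=\Big\lfloor\frac{\log(1/\lambda)}{K_0^m\log(1/\eta_0)}\Big\rfloor,\qquad r_t=K_0^{t-1}r_1 .
$$
If $r_1=0$, then $\lambda^{1/(2K_0^m)}>\eta_0^{1/2}$ and the claim is trivial.

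Otherwise, let $|T|\le m$ and list its elements by increasing distance from $j$. Let $t\in\{0,\dots,|T|\}$ be the largest index such that the $i$th element lies in $\mathcal N_{r_i}$ for every $i\le t$. Then $T\cap\mathcal N_{r_{t+1}}$ consists of the first $t$ elements. The number of possibilities for this set is at most
$$
(\Delta+1)^{2(r_1+\dots+r_t)}\le\eta_0^{-r_{t+1}/2}.
$$
By Lemma 3.1,
$$
\mathbb P\{\mu^{(m)}_{kj}\le\lambda\}\le K\sum_{t=0}^m\eta_0^{-r_{t+1}/2}\big(\lambda+\eta_0^{r_{t+1}}\big)\le K\big(\lambda\eta_0^{-r_{m+1}/2}+\eta_0^{r_1/2}\big).
$$
The two terms in the last bracket are at most $\lambda^{1/2}$ and $\eta_0^{-1/2}\lambda^{1/(2K_0^m)}$. ∎

### A.2 Proof of Results in Section 4

We begin with an elementary inequality for polynomials.

**Lemma A.1.** *Let $P(z_1,\dots,z_d)$ have degree at most two in each variable, and let $a\ne0$ be the coefficient of $z_1\cdots z_d$. Then*
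$$
\int_{[-1,1]^d}|P|^{-1/4}\le K^d|a|^{-1/4}.
$$

**Proof.** Let $d=1$. If $\{z\in[-1,1]:|P(z)|\le t\}$ has length $x>0$, it contains three points at mutual distances at least $x/3$. Lagrange interpolation at these points gives $|a|\le Kt/x^2$, so $x\le K(t/|a|)^{1/2}$. Integrating this tail bound proves the case $d=1$. For general $d$, integrate first over $z_d$, and apply induction to the coefficient of $z_d$. ∎

**Proof of Lemma 4.2.** Write $Y_j=B_{jk}X_k+\zeta$. The pair $(\zeta,\mathcal Y_{\mathrm{nd}_k})$ is independent of $X_k$, and $\operatorname{Var}(\zeta\mid\mathcal Y_T)=s_T$. Substituting the equations of the nodes in $Z\setminus\{j\}$ gives
$$
Y_u=\pi Y_j+\beta X_k+\chi+(\text{a linear function of }\mathcal Y_\partial).
$$
Here $\pi$ is the sum of the weights of directed paths from $j$ to $u$, and $\beta$ is the corresponding sum for paths from $X_k$ to $u$ avoiding $j$. The variable $\chi$ is a combination of the $\varepsilon_v$ with $v\in Z\setminus\{j\}$. Denote its variance by $\omega$.

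The paths of length $t$ in $V$ ending at a given node have total absolute weight at most $8^{-t}$. Hence $|\pi|\le1/7$, $|\beta|\le8/7$, and $s_T,\omega\le(16/7)^2$. Also $s_T\ge\sigma_j^2\ge1$ and $\omega\ge\sigma_u^2\ge1$. Put $\tau=\pi\beta/\omega$, so that $|\tau|\le8/49$.

Given $\mathcal Y_T$ and $Y_u$, the precision form of $(X_k,Y_j)$ is
$$
x^2+(y-B_{jk}x)^2/s_T+(\pi y+\beta x)^2/\omega .
$$
Its off-diagonal entry is $\tau-B_{jk}/s_T$, and its diagonal entries are at least $1$ and $1/s_T$. This gives the bound on $\rho_{T\cup\{u\}}$.

Finally, fix a directed path from $j$ to $u$, and regard $\pi$ as a polynomial in the variables $C_{va}/\theta$ along it. Their product has coefficient at least $\theta^\ell$. Lemma A.1 gives $\mathbb E|\pi|^{-1/4}\le(K\theta^{-1/4})^\ell$. The same argument applies to $\beta$, using a path from $X_k$ that avoids $j$. Markov's inequality completes the proof. ∎

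The next lemma is the lower bound on the influence of a distant outcome.

**Lemma A.2.** *Let $T\subseteq\mathrm{nd}_k$ be such that $U=(\mathrm{nd}_k\cup\{j\})\setminus T$ is finite. Let $v_0\to v_1\to\dots\to v_r=j$ be a directed path in $U$, with $r\ge1$. Then*
$$
\mathbb E\,\Big|\frac{\partial s_T}{\partial C_{v_1v_0}}\Big|^{-1/8}\le(K\theta^{-1/4})^r .
$$

**Proof.** The set $\mathrm{nd}_k\cup\{j\}$ is closed under taking parents. Restrict $D^{-1}(I-C)$ to this set, keep the columns in $U$, and discard the zero rows. Call the resulting finite matrix $L$. Then $\|L\|\le9/8$, and for every $J\subseteq U$ the square submatrix $L_{JJ}$ has singular values at least $7/16$.

With $G=(L^\top L)^{-1}$ we have $s_T=G_{jj}$. Differentiation gives
$$
\frac{\partial s_T}{\partial C_{v_1v_0}}=\frac2{\sigma_{v_1}}(LG)_{v_1j}\,G_{v_0j}. \tag{3}
$$
Index the rows of $L$ by barred symbols, and let
$$
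Q=\begin{pmatrix}I&L\\L^\top&0\end{pmatrix},\qquad\text{so that}\qquad
Q^{-1}=\begin{pmatrix}I-LGL^\top&LG\\GL^\top&-G\end{pmatrix}.
$$
By (3) and the Cauchy–Schwarz inequality, it suffices to prove
$$
\mathbb E\,|(Q^{-1})_{\alpha j}|^{-1/4}\le(K\theta^{-1/4})^r\qquad\text{for }\alpha\in\{v_0,\bar v_1\}. \tag{4}
$$
Let $\Gamma$ be the part of the path $(v_0,\bar v_1,v_1,\dots,\bar v_r,v_r)$ that starts at $\alpha$.

*Step 1: isolating one monomial.* The path expansion of a cofactor (Ponstein, 1966; see also Uhler et al., 2013) states that
$$
\det Q\cdot(Q^{-1})_{\alpha j}=\sum_{\Gamma'}\pm\,w(\Gamma')\det Q^{\setminus\Gamma'} .
$$
The sum is over self-avoiding paths $\Gamma'$ from $\alpha$ to $j$. The weight $w(\Gamma')$ is the product of the entries of $Q$ along $\Gamma'$, and $Q^{\setminus\Gamma'}$ omits the rows and columns on $\Gamma'$.

If $\Gamma'\neq\Gamma$, consider the edge of $\Gamma$ at which the two paths first part. It is not an edge of $\Gamma'$, and one of its endpoints lies on $\Gamma'$. The term of $\Gamma'$ therefore does not involve the entry on this edge. Consequently, as a polynomial in the entries along $\Gamma$, the cofactor has coefficient $\pm\det Q^{\setminus\Gamma}$ at the monomial $w(\Gamma)$.

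*Step 2: comparing determinants.* Let $J$ be the set of columns of $L$ not on $\Gamma$. Let $L'$ be $L_{\cdot J}$ without the rows $v_1,\dots,v_r$. Then $|\det Q|=\det(L^\top L)$ and $|\det Q^{\setminus\Gamma}|=\det(L'^\top L')$.

Since $L'$ contains $L_{JJ}$, we have $L'^\top L'\succeq(7/16)^2I$. The difference $L_{\cdot J}^\top L_{\cdot J}-L'^\top L'$ is positive semidefinite, with rank at most $r$ and norm at most $(9/8)^2$. Together with Fischer's inequality, this gives
$$
|\det Q|\le(9/8)^{2(r+1)}\det(L_{\cdot J}^\top L_{\cdot J})\le K^r\,|\det Q^{\setminus\Gamma}| .
$$

*Step 3: integrating.* Condition on the parameters of all equations other than those of $v_1,\dots,v_r$. This fixes $\det Q^{\setminus\Gamma}$. For $v\in\{v_1,\dots,v_r\}$, use the coordinates $1/\sigma_v$ and $-C_{va}/(\theta\sigma_v)$, with $a$ ranging over the parents of $v$. These lie in $[-1,1]$. The change of variables in each equation has Jacobian at least $2^{-\Delta-2}$ in absolute value, so their joint density is at most $K^r$.

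By Step 2, $|(Q^{-1})_{\alpha j}|\ge K^{-r}|P|$, where
$$
P=\det Q\cdot(Q^{-1})_{\alpha j}\big/\det Q^{\setminus\Gamma}.
$$
This is a polynomial of degree at most two in each coordinate. By Step 1, the product of the at most $2r$ coordinates along $\Gamma$ has coefficient $\pm\theta^r$ or $\pm\theta^{r-1}$, whatever the values of the other coordinates. Lemma A.1 now gives (4). ∎

**Proof of Theorem 4.3.** Let $K$ be the constant of Lemma A.2, taken to be at least one, and set $\Lambda=(2\Delta K)^8\theta^{-2}$. Write $N=N_m$ and $\lambda=1/N\le1/2$.

If $q<\infty$, let $T_0=\partial$. Otherwise, let $T_0$ consist of all nodes of $\mathrm{nd}_k$ except those on the tree paths from $\bigcup_gS_g$ to $j$. Let $\mathcal F$ be the family of the $N$ sets obtained by adding to $T_0$ at most one leaf from each $S_g$. If $T\in\mathcal F$ and $i\in\bigcup_gS_g\setminus T$, the whole tree path of $i$ avoids $T$, so Lemma A.2 applies.

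*Step 1: good sets.* Let $r(i)$ be the depth of the leaf $i$, and let $z_i$ be the weight of the tree edge leaving it. Call $T\in\mathcal F$ *good* if
$$
|\partial s_T/\partial z_i|\ge\delta^8\Lambda^{-r(i)}\qquad\text{for all }i\in\textstyle\bigcup_gS_g\setminus T .
$$
By Lemma A.2 and Markov's inequality, the condition for $i$ fails with probability at most $\delta(2\Delta)^{-r(i)}$. There are at most $\Delta^r$ leaves of depth $r$, so each $T$ is good with probability at least $1-\delta$. With probability at least $1-2\delta$, at least $N/2$ sets are good.

*Step 2: close pairs.* Suppose that $T,T'\in\mathcal F$ first differ in $S_g$. Exchanging them if necessary, there is a leaf $i\in S_g$ in $T'\setminus T$. Fix all parameters except $z_i$.

The variance $s_{T'}$ does not depend on $z_i$, because the matrix $L$ for $T'$ has no column $i$. By the Cauchy–Binet formula, $s_T$ is a ratio of two polynomials of degree at most two in $z_i$. It is therefore constant or takes each value at most twice. It follows that the integral of $|\partial s_T/\partial z_i|$ over $\{z_i:|s_T-s_{T'}|\le2\lambda\}$ is at most $8\lambda$. Since $z_i$ has density at most $M/\theta$,
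$$
\mathbb P\{T\text{ is good},\ |s_T-s_{T'}|\le2\lambda\}\le8M\theta^{-1}\delta^{-8}\Lambda^{r_g}\lambda .
$$

At most $N^2/N_{g-1}$ ordered pairs first differ in $S_g$. Let $\Xi$ count the ordered pairs of good sets, including equal ones, with $|s_T-s_{T'}|\le2\lambda$. As $\mathcal E\ge1$,
$$
\mathbb E\,\Xi\le K'N\mathcal E,\qquad K'=1+8M\theta^{-1}\delta^{-8}.
$$
With probability at least $1-\delta$, we thus have $\Xi\le K'N\mathcal E/\delta$.

*Step 3: covering a set of positive length.* Let $f$ be the sum over good $T$ of the indicator functions of $[s_T-\lambda,s_T+\lambda]$, and let $I=\{f>0\}$. On the events of Steps 1 and 2,
$$
\int f\ge1,\qquad\int f^2\le2\lambda\,\Xi\le2K'\mathcal E/\delta .
$$
By the Cauchy–Schwarz inequality, $I$ has length $|I|\ge\delta/(2K'\mathcal E)$.

Neither $I$ nor $\tau$ depends on $B_{jk}$. We have $\tau I\subseteq[-1,1]$, because $(8/49)\{(16/7)^2+1/2\}<1$. If $B_{jk}\in\tau I$, Lemma 4.2 gives $|\rho_{T\cup\{u\}}|\le\lambda$ for some $T\in\mathcal F$. This event has conditional probability $|\tau||I|/2$.

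The lower bound on $|\tau|$ in Lemma 4.2 now proves (2) with probability at least $1-4\delta$, and we replace $\delta$ by $\delta/4$. When $q<\infty$, the sets $T\cup\{u\}$ have at most $m+|\partial|+1$ elements. ∎

**Proof of Corollary 4.4.** Apply Theorem 4.3 with $S_g$ consisting of the $g$th leaf alone, so that $N_m=2^m$. For each $m$, the conditional probability of $\{\mu_{kj}\le2^{-m}\}$ is at least $\kappa/\mathcal E$ with probability at least $1-\delta$. These conditional probabilities decrease to that of $\{\mu_{kj}=0\}$. The claim follows by continuity of measure. ∎

**Proof of Lemma 4.5.** *Step 1: pruning large generations.* Choose for each ancestor one child in the preceding generation. This gives a tree spanning the ancestry. Process the levels $t=1,2,\dots$ in turn. If the current tree has $x\ge16wt^2$ nodes at level $t$, delete $w$ of them whose subtrees have the smallest cardinalities, together with those subtrees. Call such a level *cut*.

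Fix $r\ge t$, and let $y$ and $y'$ count the nodes of depth at most $r$ before and after the cut. At least $x/2$ subtrees survive, so one of the following holds.

- At least $x/4$ surviving subtrees reach level $r$. Then $y'\ge4wt^2(r-t+1)\ge wr$.
- At least $x/4$ surviving subtrees end before level $r$. Each is at least as large as any deleted subtree, so $y-y'\le4wy/x\le y/(4t^2)$.

In both cases $\min(y',wr)\ge\{1-1/(4t^2)\}\min(y,wr)$. The product of these factors over all $t$ exceeds $1/2$.

Let $P_t$ be level $t$ of the final tree, and put $a_t=|P_t|$ and $A_r=a_0+\dots+a_r$. We conclude that $A_r\ge wr/2$ for large $r$. Also $a_t<16wt^2$ unless $t$ is cut.

*Step 2: creating leaves.* Let $R_{t+1}\supseteq P_{t+1}$ be the set of all parents of nodes of $P_t$, and let $O_t=R_t\setminus P_t$. Then $|O_t|\ge w$ at every cut level.

Call a node of $R_{t+1}$ *private* if it has only one child in $P_t$, and let $\nu$ be the number of private nodes. Counting edges gives $2a_t\le\nu+\Delta(|R_{t+1}|-\nu)$. The number $f_t$ of nodes of $P_t$ with no private parent is at least $a_t-\nu$, so
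$$
(\Delta-1)f_t\ge(\Delta+1)a_t-\Delta(a_{t+1}+|O_{t+1}|). \tag{5}
$$
Among these $f_t$ nodes, choose greedily a set $F_t$ of at least $f_t/\Delta^2$ nodes, no two of which share a parent.

Every node of $R_{t+1}$ has a child in $P_t\setminus F_t$. Indeed, the child of a private node is not in $F_t$, and any other node has at least two children in $P_t$, of which at most one is in $F_t$. Keep one such edge for each node. The result is an ancestral tree in which depth equals generation and every node of $O_t\cup F_t$ is a leaf.

Let $\phi(r)$ count the leaves of depth at most $r$ in this tree. Summing (5) over $t<r$ gives
$$
\Delta^3\phi(r)\ge A_{r-1}-\Delta a_r. \tag{6}
$$

*Step 3: counting.* Let $r$ be large. If some $t\in[r/4,r]$ satisfies $2\Delta a_t\le A_{t-1}$, then by (6),
$$
\phi(r)\ge\phi(t)\ge\frac{A_{t-1}}{2\Delta^3}\ge\frac{wr}{20\Delta^3}.
$$
Otherwise $A_t\ge\{1+1/(2\Delta)\}A_{t-1}$ throughout $[r/4,r]$. For every $t\in[r/2,r]$, the size $a_t>A_{t-1}/(2\Delta)$ is then exponentially large in $r$. All these levels are therefore cut, and $\phi(r)\ge w\lfloor r/2\rfloor$. ∎

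**Proof of Theorem 4.6.** For (i), recall that $\Lambda=K\theta^{-2}$ and $\theta\le1/16$. If the constant in the hypothesis is large enough, there is an integer $w$ with $20\Delta^3\log_2\Lambda<w<w_*$. The tree of Lemma 4.5 is disjoint from the border, and its leaves have depths $r_i\le20\Delta^3i/w+1$ for large $i$. Hence $\sum_i\Lambda^{r_i}2^{-i}<\infty$, and Corollary 4.4 applies.

For (ii), let $r_0$ be the last generation containing a parent of one of the finitely many nodes outside the ancestry. A moral edge that involves such a node, as an endpoint or as the common child, has no endpoint in a generation beyond $r_0$. Every other moral edge changes the generation by at most one. Thus $|\mathcal N_r|\le\operatorname{vol}(r+r_0)+O(1)$.

It follows that $2^{|\mathcal N_r|}\eta^r\to0$ along a subsequence. Letting $\lambda\to0$ in Theorem 3.2(i), and then $r\to\infty$ along this subsequence, gives $\mathbb P\{\mu_{kj}=0\}=0$. The final assertion follows from (i) and (ii). ∎

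### A.3 Proof of Results in Section 5

**Proof of Corollary 5.1.** If $j$ is the only child of $X_k$, Lemma 3.1 gives $\mu_{kj}\ge|B_{jk}|/K>0$ almost surely.

Otherwise, let $j$ be the lexicographically largest child and let $j'$ be another child. No other child is an ancestor of $j$, and the coordinatewise minimum $u$ of $j$ and $j'$ is a junction. The set $Z$ lies in the smallest box containing the children, so $|Z|$ is uniformly bounded for local exposures.

Every node of $Z$ has first coordinate at most that of $j$, and $Z$ contains no proper ancestor of $j$. Hence the border does not meet $j+e_1+\mathbb N^d$. Write $(a,b)$ for the node $j+e_1+ae_1+be_2$, with $a,b\ge0$. Form an ancestral tree from the edges
$$
(0,0)\to j,\qquad(a+1,0)\to(a,0),\qquad(2a,b+1)\to(2a,b),\qquad(2a+1,b+1)\to(2a,b+1).
$$
The square $a,b\le t$ contains at least $t^2/2$ leaves, so $r_i\le1+2\lceil\sqrt{2i}\,\rceil$. Thus $\sum_i\Lambda^{r_i}2^{-i}<\infty$ for every $\Lambda$, and Corollary 4.4 proves (i).

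For (ii), take $p'$ local exposures, each with the edge chosen above. Condition on all parameters except the weights of these $p'$ edges. The margin of an edge leaving $X_k$ depends on $B$ only through column $k$, so the $p'$ margins are conditionally independent. By Corollary 4.4 and Markov's inequality, with probability at least $1-2\delta$, at least half of them vanish with conditional probability at least some $\kappa_\delta>0$. The probability that none vanishes is therefore at most $2\delta+(1-\kappa_\delta)^{p'/2}$. Let $p'\to\infty$ and then $\delta\to0$.

For (iii), the part of each tree with $a,b\le\lceil R/2\rceil-1$ lies in the grid and has at least $q/9$ leaves for large $R$. The argument for (ii), with Theorem 4.3 in place of Corollary 4.4, gives the upper bound. By Theorem 3.2(i) and $|H|\le\Delta q$, the lower bound fails with probability at most $Kq2^{-q}$. ∎

**Proof of Corollary 5.2.** Define $\epsilon\in(0,1/2]$ by $\Lambda^\epsilon=\sqrt2$. Set $d_1=1$, $D_g=d_1+\dots+d_g$, and $d_g=\lceil\epsilon D_{g-1}\rceil$ for $g\ge2$. Then $D_g\ge(1+\epsilon)^{g-1}$.

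Label the nodes of the binary tree by binary words. Let $S_g$ consist of the words formed by $g-1$ ones, a zero, and $d_g$ arbitrary digits. No such word is a prefix of another, so they are leaves of the tree formed by their paths to $j$. We have $r_g=g+d_g$ and $N_g\ge2^{D_g}$. For any number of groups,
$$
\mathcal E\le\Lambda^2+\sum_{g\ge2}\Lambda^{g+1}2^{-D_{g-1}/2}<\infty .
$$

Let $m_0$ be the least index with $D_{m_0}\ge\log_2(1/\lambda)$. Then $m_0=O(\log\log(1/\lambda))$. For small $\lambda$,
$$
r_{m_0}\le m_0+1+\tfrac12\log_2(1/\lambda)\le\log_2(1/\lambda),
$$
so the first $m_0$ groups fit in the tree. Since $|\partial|\le\Delta\ell$, Theorem 4.3 with $\delta=1/2$ proves the first claim.

For the converse, Theorem 3.2(ii) bounds the probability by $K\exp\{-\frac12\sqrt{\log(1/\lambda)}\}$. ∎

**Proof of Proposition 5.3.** Since $|\mathcal N_1|\le\Delta^2+\Delta$, there are at most $2^{\Delta^2+\Delta}+1$ sets for each edge. Apply Lemma 3.1(i)–(ii) and a union bound. ∎
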